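# Line overloads in distributed optimization with Markovian switching targets on radial DC microgrids: an exact criterion and a sharp tradeoff with speed

Claude

*Autonomous unpublished manuscript*

**Abstract** In distributed load allocation for a DC microgrid (MG), the iterates of the algorithm are physical line currents. This paper asks how far they can exceed the line ratings when the loads switch according to a Markov chain and every optimal allocation respects the ratings. Linear time-invariant algorithms are studied in the worst case over radial networks with bounded resistances and bounded weighted degrees. A necessary and sufficient condition is found for the overload to be bounded independently of the number $m$ of lines. For the gradient algorithm with a common step size, unequal resistances and sufficiently strong coupling make the worst overload grow as a power of $m$, however small the step size is. Step sizes inversely proportional to the resistances remove this effect, but acceleration brings it back. For a large condition number $\kappa$ and $0\le\beta\le 1/2$, the best settling time compatible with an overload $O(m^\beta)$ has the exact order $\kappa^{\pi/(2\pi-2\arcsin(1-2\beta))}$.

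**Keywords** distributed optimization, Markovian switching target, line overload, peak-to-peak gain, acceleration, DC microgrid

## 1 Introduction

Distributed algorithms for load allocation in DC MGs have been developed for constant and for randomly varying loads [1–3]. Xie et al. [1] modeled the loads by a finite Markov chain and tracked the optimal line currents of a radial network by a local gradient iteration. They identified a tradeoff in the step size between tracking ability and noise attenuation.

In that scheme every iterate is applied to the network, and the target never stops switching. The transients are therefore the permanent operating condition of the lines. Suppose that the optimal currents are within the ratings in every state of the chain. Are the actual currents within a fixed multiple of the ratings, however large the network is? Euclidean error estimates do not decide this, since they allow a single line to carry a current of order $\sqrt m$.

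Size-independent bounds are the subject of string stability [4] and of scalable input-to-state stability [5], where local sufficient conditions are known. Transients of accelerated methods have been quantified in the Euclidean norm [6]. The closest coordinatewise result known to us is due to Akbari et al. [7]. For optimally tuned second-order diffusion on $n$ nodes, they showed that a load margin proportional to $\sqrt n$, at fixed spectral gap and initial imbalance, prevents negative loads. These studies do not determine which algorithms have bounded overloads, or how much overload a given speed requires.

This paper makes the following contributions:

(1) Showing that the worst-case overload exponent already appears in the stationary mean-square currents under two-state, infrequently switching targets;

(2) Characterizing the linear time-invariant algorithms whose overloads are bounded over a class of radial networks;

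(3) Proving that the algorithm of [1] has a critical coupling strength when the resistances are unequal, and identifying the only resistance-dependent scaling of its step size that removes it;

(4) Determining, up to constant factors, the optimal tradeoff between settling time and overload exponent among these algorithms.

Several tools are classical. Designing multistep iterations by conformal mapping, and reading their rates from Green functions, goes back at least to [8]; see also [9]. It is known that a disc-shaped spectrum prevents acceleration [10]. The sector bound for reversible generators in $\ell^p$ is due to Liskevich and Perelmuter [11]. Our trees with spiraling potentials are suggested by the dependence of spectra on $p$ in spaces of exponential volume growth or decay [12, 13].

Sections 2 and 3 describe the model and the algorithms. Section 4 analyzes the overloads, and Section 5 gives the tradeoff. Section 6 applies the results to a trolleybus network, and Section 7 lists open issues. The proofs are collected in the appendixes.

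## 2 Problem formulation

We write $\|\cdot\|_p$ for the $\ell^p$ norm and its induced matrix norm, and $\mathrm i$ for the imaginary unit. The letter $K$ denotes a positive constant that may change from line to line and never depends on the network size.

### 2.1 Performance index

Consider a connected network with $m$ lines and incidence matrix $A$. The line currents $x$, the loads $\ell$ and the feeder currents $u$ satisfy $u=Ax+\ell$. As in [1], the objective is to minimize
$$J(x)=\tfrac12\left(x^{\mathrm T}Sx+u^{\mathrm T}Ru\right).$$
Here $S=\mathrm{diag}\{S_f\}$ contains the line resistances and $R=\mathrm{diag}\{R_i\}$ contains positive bus weights. With $M=S+A^{\mathrm T}RA$ and $B=A^{\mathrm T}R$, the gradient is $Mx+B\ell$ and the optimal solution is $x^*=-M^{-1}B\ell$.

### 2.2 Networks and targets

The full column rank of $A$ assumed in [1] means that the network is radial. Fix $0<a\le b$ and $\rho>0$.

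**Assumption 1.** The network is a tree, $a\le S_f\le b$ for every line $f$, and $R_i\deg(i)\le\rho$ for every bus $i$.

This gives $0\le A^{\mathrm T}RA\le2\rho I$, so the condition number of $M$ is bounded independently of $m$. We put
$$\kappa=1+2\rho/a,$$
which is the worst condition number when all resistances equal $a$.

**Assumption 2.** (1) $\ell_k=\ell(\alpha_k)$, where $\alpha_k$ is a stationary, irreducible and aperiodic finite Markov chain. The optimal solutions $x_k^*=-M^{-1}B\ell_k$ satisfy the normalized ratings $\|x_k^*\|_\infty\le1$.

(2) The gradient noises $d_k$ are i.i.d. and independent of the chain, with $\mathbb E[d_k]=0$ and $\mathbb E[d_kd_k^{\mathrm T}]\le\bar dI$.

## 3 Distributed optimization algorithms

We consider all recursions of the form
$$x_{k+1}=\sum_{j=0}^N\phi_jx_{k-j}-\Gamma\sum_{j=0}^N\psi_j\,(Mx_{k-j}+B\ell_{k-j}+d_{k-j}),\qquad \sum_{j=0}^N\phi_j=1. \tag{1}$$
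The coefficients are real, and $\Gamma=\mathrm{diag}\{g(S_f)\}$ for a continuous function $g:[a,b]\to(0,\infty)$. The design may depend on $(a,b,\rho)$, but not on the particular network. Each line uses only its own history, the adjacent currents, and the data at its two ends.

The case $N=0$, $\psi_0=\mu$ is the *gradient algorithm*, and with $g\equiv1$ it is the algorithm of [1]. The heavy-ball method [14] also has the form (1).

Define
$$\Phi(w)=w-\sum_{j=0}^N\phi_jw^{-j},\qquad\Psi(w)=\sum_{j=0}^N\psi_jw^{-j}.$$
Let $r(\lambda)$ be the largest modulus of a root of the polynomial $w^N(\Phi(w)+\lambda\Psi(w))$. The spectrum of $\Gamma M$ lies in the compact interval
$$\mathcal I=\bigcup_{s\in[a,b]}g(s)\,[s,s+2\rho].$$
Long paths with constant resistance and $R=(\rho/2)I$ show that these spectra are dense in $\mathcal I$. The worst-case convergence factor and the *settling time* are therefore
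$$\theta=\max_{\lambda\in\mathcal I}r(\lambda),\qquad\tau=\frac1{\ln(1/\theta)}.$$

**Assumption 3.** The algorithm is stable, that is, $\theta<1$.

Assumptions 1–3 are in force from now on. The stationary solution of (1) is
$$x_k=\bar x_k-\sum_{j\ge1}F_jM^{-1}d_{k-j},\qquad \bar x_k=\sum_{j\ge1}F_jx_{k-j}^*, \tag{2}$$
where
$$F(w)=\sum_{j\ge1}F_jw^{-j}=(\Phi I+\Psi\Gamma M)^{-1}\Psi\Gamma M,\qquad F(1)=I.$$

The *overload factor* $G$ of a network is the supremum of $\operatorname{ess\,sup}\|\bar x_k\|_\infty$ over all targets satisfying Assumption 2. Let $\mathcal G(m)$ be the supremum of $G$ over all networks with $m$ lines satisfying Assumption 1. The *overload exponent* of the algorithm is
$$\beta^*=\limsup_{m\to\infty}\frac{\ln\mathcal G(m)}{\ln m}.$$

At a frequency $w$, a line of resistance $s$ acts as a complex conductance. We put
$$c_s(w)=\frac{g(s)\Psi(w)}{\Phi(w)+sg(s)\Psi(w)},\qquad C=\mathrm{diag}\{c_{S_f}(w)\},\qquad H(w)=I+RACA^{\mathrm T}.$$

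**Lemma 1.** (1) For every $\theta_1\in(\theta,1)$, we have $\|F_j\|_2\le K\theta_1^j$.

(2) $G=\max_f\sum_{j}\sum_{f'}|(F_j)_{ff'}|$. In particular, $1\le G\le K\sqrt m$ and $0\le\beta^*\le1/2$.

(3) For $|w|>\theta$, the matrix $H(w)$ is invertible and
$$F(w)=(I-CA^{\mathrm T}H^{-1}RA)\,CM. \tag{3}$$
For $|w|\ge1$,
$$G\ge\frac a{2\rho}\left(\|H(w)^{-1}\|_\infty-1\right). \tag{4}$$

## 4 Overload analysis

### 4.1 Mean-square line currents

Heating depends on the mean-square current, so a peak produced only by very unlikely switching patterns would be harmless. The first result shows that the exponent $\beta^*$ also governs the mean square.

**Theorem 1.** (1) Every line satisfies $\mathbb E[(x_k)_f^2]\le G^2+K\bar d$.

(2) Let $0<\beta<\beta^*$. For every sufficiently small $\varepsilon>0$, there are arbitrarily large networks, each with a two-state target whose transition matrix is
$$P^\varepsilon=I_2+\varepsilon\begin{pmatrix}-1&1\\1&-1\end{pmatrix},$$
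such that $\max_f\mathbb E[(x_k)_f^2]\ge m^{2\beta}$.

### 4.2 A criterion for bounded overloads

For a probability measure $q$ on $[a,b]$, write $\langle c\rangle=\int c_s(w)\,q(\mathrm ds)$ and $\langle|c|\rangle=\int|c_s(w)|\,q(\mathrm ds)$. Define
$$\gamma=\max_{|w|\ge1}\ \max_q\ \frac{\langle|c|\rangle}{|\rho^{-1}+\langle c\rangle|}. \tag{5}$$
Appendix B shows that the denominator does not vanish and that the maximum is attained.

**Theorem 2.** We have $\sup_m\mathcal G(m)<\infty$ if and only if $\gamma<1$. If $\gamma>1$, then $\beta^*>0$, and the power growth occurs on a sequence of trees of bounded degree.

**Remark 1.** The condition $\gamma<1$ is diagonal dominance of $H(w)$, and its sufficiency is a small-gain argument in the spirit of [5]. The main point of Theorem 2 is that this test on a single bus is also necessary, even without loops.

### 4.3 The gradient algorithm

**Theorem 3.** Consider the gradient algorithm, in which line $f$ uses the step size $\mu g(S_f)$.

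(1) If $sg(s)$ is constant on $[a,b]$, then $\mathcal G$ is bounded for every $\rho$ and every stable $\mu$.

(2) Otherwise there is a critical value $\rho_c\in(0,\infty)$, depending only on $a$, $b$ and $g$. If $\rho<\rho_c$, then $\mathcal G$ is bounded for every sufficiently small $\mu$. If $\rho>\rho_c$, then $\beta^*>0$ for every stable $\mu$.

(3) For $g\equiv1$ and $a<b$,
$$\frac{9ab^2}{(b-a)^2}\le\rho_c\le\frac{77ab^2}{(b-a)^2}. \tag{6}$$
For $g\equiv 1$, the overload $\mathcal G$ is bounded whenever
$$\mu(b+\rho)<1\quad\text{and}\quad\rho(b-a)^2\le4a^3. \tag{7}$$

**Remark 2.** Above $\rho_c$, the algorithm of [1] still converges geometrically, at a rate independent of $m$. Nevertheless, by Theorem 1, the heating of one line can grow as a power of $m$, and no choice of $\mu$ prevents it. The cause is that lines with different resistances respond with different phases. Currents that cancel at a bus in every optimal allocation need not cancel during a transient, and the effect multiplies along the tree. The step sizes $\mu/S_f$ make all phases equal.

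## 5 Fundamental tradeoff

The gradient algorithm with $g(s)=1/s$ and $\mu=2/(\kappa+1)$ has bounded overloads and $\tau\le\kappa/2$. Momentum can reduce the settling time to order $\sqrt\kappa$. The main result gives the price of every intermediate speed. For $0\le\beta\le1/2$, let
$$\omega_\beta=\arcsin(1-2\beta),\qquad\nu(\beta)=\frac{\pi}{2(\pi-\omega_\beta)}.$$

**Theorem 4.** Let $0\le\beta\le1/2$. There are constants $K_\beta$ and $\kappa_\beta$, depending only on $\beta$, such that the following statements hold for all $(a,b,\rho)$.

(1) Some stable algorithm (1) satisfies $\mathcal G(m)=O(m^\beta)$ and $\tau\le K_\beta\,\kappa^{\nu(\beta)}$. Its memory $N$ and the constant in $O(m^\beta)$ may depend on $(a,b,\rho,\beta)$.

(2) If $\kappa\ge\kappa_\beta$, then every stable algorithm (1) with $\beta^*\le\beta$ satisfies $\tau\ge\kappa^{\nu(\beta)}/K_\beta$, whatever its memory.

Some points on this curve are listed below.

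| Overload exponent $\beta$ | $0$ | $(2-\sqrt3)/4\approx0.067$ | $1/4$ | $1/2$ |
|---|---|---|---|---|
| Optimal order of $\tau$ | $\kappa$ | $\kappa^{3/4}$ | $\kappa^{3/5}$ | $\kappa^{1/2}$ |

**Remark 3.** Even an overload $m^{o(1)}$ rules out any improvement in order over the gradient algorithm. At the other end, every family of algorithms with $\tau=O(\sqrt\kappa)$ has $\beta^*\to1/2$ as $\kappa\to\infty$. The proof of part (2) uses only trees of degree at most three with identical lines.

## 6 Case study

The Junbaose trolleybus network of [1] has resistances in $[0.31,0.40]$, weights $R=I$ and maximum degree three. We evaluate the criteria analytically for $a=0.31$, $b=0.40$ and $\rho=3$. This class contains all radial extensions of that network with the same parameter bounds.

The step size $\mu=0.1$ used in [1] satisfies (7), because $\mu(b+\rho)=0.34$ and $\rho(b-a)^2=0.0243<4a^3\approx0.119$. Hence the overload is bounded over all these extensions. By (6), $55<\rho_c<472$ for this range of resistances.

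Now take the heavy-ball method with $g\equiv1$ and Polyak's tuning for $\mathcal I=[0.31,6.4]$. At $w=\mathrm i$,
$$-\Phi/\Psi=\tfrac12(0.31+6.4)-\mathrm i\sqrt{0.31\times6.4}\approx3.355-1.409\,\mathrm i.$$
Choosing the point mass at $s=0.355$ in (5) gives $\gamma\ge3/\sqrt{1.984}>2$. Thus, on the same class of networks, this method has mean-square line currents that grow as a power of $m$ in the worst case.

## 7 Concluding remarks

We have characterized the linear time-invariant tracking algorithms with size-independent overloads on radial DC MGs, and found the optimal order of the settling time for every overload exponent. The results are worst-case statements in which $m\to\infty$ at fixed $\kappa$. They do not cover nonlinear schemes, such as projection onto known ratings, or designs tuned to one network. The exact exponent of the gradient algorithm above $\rho_c$ and the least memory needed in Theorem 4 remain open.

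## Appendix A Proofs of Lemma 1 and Theorem 1

We use the following standard fact. If $|X_{ii}|-\sum_{j\ne i}|X_{ij}|\ge\delta>0$ in every row of a matrix $X$, then $\|X^{-1}\|_\infty\le1/\delta$. We call such a $\delta$ a dominance margin of $X$.

*Proof of Lemma 1.* (1) The matrix $\Gamma M$ is similar, through $\Gamma^{1/2}$, to a symmetric matrix with spectrum in $\mathcal I$. The function $\lambda\Psi/(\Phi+\lambda\Psi)$ is bounded for $\lambda\in\mathcal I$ and $|w|\ge\theta_1$. Hence $\|F(w)\|_2\le K$ there, and Cauchy's estimate gives the claim.

(2) The inequality "$\le$" follows from (2). Since $A$ has full column rank, $B$ is onto, so every sign vector is an optimal solution for some load. Take a chain on all sign vectors with positive transition probabilities. Every finite sequence of sign vectors then has positive probability, which gives equality. The remaining bounds follow from $F(1)=I$ and $\|F_j\|_\infty\le\sqrt m\|F_j\|_2$.

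(3) We have
$$\Phi I+\Psi\Gamma M=(\Phi I+\Psi\Gamma S)(I+CA^{\mathrm T}RA),$$
and the left side is invertible for $|w|>\theta$. Thus $\det H=\det(I+CA^{\mathrm T}RA)\ne0$ and $F=(I+CA^{\mathrm T}RA)^{-1}CM$. The matrix inversion lemma gives (3), and also
$$RA\,F(w)\,M^{-1}A^{\mathrm T}=RACA^{\mathrm T}H^{-1}=I-H^{-1}.$$
The matrix $H(1)=I+RAS^{-1}A^{\mathrm T}$ has dominance margin $1$, and $M^{-1}A^{\mathrm T}=S^{-1}A^{\mathrm T}H(1)^{-1}$. Therefore $\|M^{-1}A^{\mathrm T}\|_\infty\le2/a$. Since $\|RA\|_\infty\le\rho$ and $\|F(w)\|_\infty\le G$ for $|w|\ge1$, we obtain (4). ∎

*Proof of Theorem 1.* The two terms of $x_k$ in (2) are independent, and the second has mean zero. By Lemma 1(1), each of its coordinates has variance at most $K\bar d$. This proves (1), and shows that it suffices to prove (2) for $\bar x_k$.

Fix $\beta'\in(\beta,\beta^*)$ and a large network with $G\ge m^{\beta'}$. Choose an integer $T\le K\ln m$ with $\sum_{j>T}\|F_j\|_\infty\le1$. By Lemma 1(2), there are $j_0\le T$, a sign vector $v$ and a line $f$ with $|(F_{j_0}v)_f|\ge(G-1)/T$. Let the two states have the optimal solutions $v$ and $-v$.

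Consider the event that $x^*_{k-j_0}=-v$ and $x_{k-j}^*=v$ for all other $1\le j\le T$. For $\varepsilon\le1/2$, its probability is at least $\frac12\varepsilon^2(1-\varepsilon)^T$. On this event $\|\bar x_k-v+2F_{j_0}v\|_\infty\le2$. Hence, for large $m$,
$$\mathbb E[(\bar x_k)_f^2]\ge\frac{\varepsilon^2}2\,m^{-2K\varepsilon}\left(\frac{2(m^{\beta'}-1)}{K\ln m}-3\right)^2.$$
If $K\varepsilon<\beta'-\beta$, this eventually exceeds $m^{2\beta}$. ∎

## Appendix B Proof of Theorem 2

First we check that $\rho^{-1}+\langle c\rangle\ne0$ for $|w|\ge1$. This is clear if $\Psi(w)=0$. Otherwise $\lambda=-\Phi/\Psi$ lies outside $\mathcal I$, and $c_s=1/(s-\lambda/g(s))$. There are three possibilities:

- If $\lambda$ is not real, all $\operatorname{Im}c_s$ have the same strict sign.
- If $\lambda<\min\mathcal I$, all $c_s$ are positive.
- If $\lambda>\max\mathcal I$, then $|c_s|<1/(2\rho)$ for all $s$.

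The claim holds in each case. Since $c_s(w)\to0$ uniformly as $w\to\infty$ and the measures $q$ form a weakly compact set, the maximum in (5) is attained. Put
$$\Delta=|\rho^{-1}+\langle c\rangle|-\langle|c|\rangle. \tag{B1}$$

**Case (1): $\gamma<1$.** By compactness, there are $\delta>0$ and $\theta_1\in(\theta,1)$ such that $\Delta\ge\delta$ for all $q$ and all $|w|\ge\theta_1$. At a bus $i$, let $q$ be the empirical distribution of the adjacent resistances, and let $t=R_i\deg(i)\le\rho$. By the triangle inequality, the margin in row $i$ of $H$ is
$$|1+t\langle c\rangle|-t\langle|c|\rangle\ge|1+\rho\langle c\rangle|-\rho\langle|c|\rangle\ge\rho\delta.$$
All other factors in (3) have bounded $\ell^\infty$ norms. Thus $\|F(w)\|_\infty\le K$ for $|w|\ge\theta_1$. It follows that $\|F_j\|_\infty\le K\theta_1^j$, and $\mathcal G$ is bounded.

**Case (2): $\gamma\ge1$.** Fix a maximizing pair $(w,q)$, and let $\Lambda=\rho^{-1}+\langle c\rangle\neq0$. For each integer $D$, choose $s_1,\dots,s_D\in[a,b]$ so that their empirical distribution converges to $q$ as $D\to\infty$. Write $c_l=c_{s_l}(w)$.

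Take the complete $D$-ary tree of height $h$. Give the lines from each bus to its children the resistances $s_1,\dots,s_D$, and set $R_i=\rho/(D+1)$ at every bus. Assumption 1 holds, and $H$ is symmetric. Define
$$Y_0=\frac{D+1}\rho,\qquad Y_{j+1}=Y_0+\sum_{l=1}^D\frac{c_lY_j}{c_l+Y_j}.$$
If $|Y_j|\ge\frac D2\min\{|\Lambda|,\rho^{-1}\}$ and $D$ is large, then $Y_{j+1}=Y_0+\sum_lc_l+O(1)$. By induction, $Y_j=D(\Lambda+o(1))$ as $D\to\infty$, uniformly in $j\ge1$.

Define a vector $y$ on the buses as follows. Its value at the root is $Y_0/Y_h$. At a bus of height $j$ joined to its parent by a line of type $l$, its value is $c_l/(c_l+Y_j)$ times the value at the parent. At such a bus $i$,
$$(R^{-1}Hy)_i=Y_jy_i+c_l(y_i-y_{\rm parent})=0,$$
while $(Hy)_{\rm root}=1$. Thus $y$ is a column of the symmetric matrix $H^{-1}$. For $j\ge1$, we have $\sum_l|c_l/(c_l+Y_j)|=\gamma+o(1)$. Summing $|y_i|$ level by level gives, for large $D$,
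$$\|H^{-1}\|_\infty\ge\frac1{2\rho|\Lambda|}\sum_{n=0}^{h-1}(\gamma-o(1))^n,$$
where $o(1)$ does not depend on $h$.

Letting first $D\to\infty$ and then $h\to\infty$, we see from (4) that $\mathcal G$ is unbounded. If $\gamma>1$, fix $D$ so that $\gamma'=\gamma-o(1)>1$. Since $m\le2D^h$, we get $\beta^*\ge\ln\gamma'/\ln D>0$. ∎

## Appendix C Proof of Theorem 3

Put $z=(w-1)/\mu$. Then $c_s=g(s)/(z+sg(s))$, and $|w|\ge1$ means $2\operatorname{Re}z+\mu|z|^2\ge0$. By Theorem 2, it suffices to study the sign of $\Delta$ in (B1) on this set.

(1) After rescaling $\mu$, we may take $g(s)=1/s$. Stability then means $0<\mu\kappa<2$. Let $t=\rho\int s^{-1}q(\mathrm ds)\le\rho/a$. The inequality $\Delta\le0$ is equivalent to $|z+1+t|\le t$. This disc has the diameter $[-1-2t,-1]\subset(-2/\mu,0)$, so it lies in $\{|1+\mu z|<1\}$. Hence $\gamma<1$.

(2) Let $\rho_c$ be the infimum of those $\rho$ for which $\Delta\le0$ for some $q$ and some $z$ with $\operatorname{Re}z\ge0$. In this half-plane, $\operatorname{Re}c_s>0$ and $|c_s|\le1/a$. Therefore $\Delta$ is strictly decreasing in $\rho$, and $\rho_c\ge a$. At $z=\mathrm i$, two different values of $sg(s)$ give conductances with different arguments. Then $|\langle c\rangle|<\langle|c|\rangle$ for a suitable $q$, so $\rho_c<\infty$.

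If $\rho>\rho_c$, then $\Delta<0$ somewhere in the half-plane, and $\gamma>1$ for every stable $\mu$.

If $\rho<\rho_c$, then $\Delta>0$ in the closed half-plane. It is also positive for $|z|\ge Z$ when $Z$ is large. By compactness, it is positive for $\operatorname{Re}z\ge-\delta$ with some $\delta>0$. Hence $\gamma<1$ for every stable $\mu\le2\delta/Z^2$.

(3) Let $g\equiv1$, $c=c_s$ and $c'=c_{s'}$. The sign of $\Delta$ is that of
$$|\rho^{-1}+\langle c\rangle|^2-\langle|c|\rangle^2=\iint\left[\frac1{\rho^2}+\frac{\operatorname{Re}(c+c')}\rho-\left(|cc'|-\operatorname{Re}c\overline{c'}\right)\right]q(\mathrm ds)\,q(\mathrm ds'). \tag{C1}$$

*Lower bound in (6).* Let $\operatorname{Re}z\ge0$. The integrand is positive when $s=s'$, so let $s<s'$. Put $t=s+\operatorname{Re}z$ and $t'=s'+\operatorname{Re}z$. Then $\operatorname{Re}(c+c')\ge2\sqrt{tt'}\,|cc'|$. The angle $\varphi$ between $c$ and $c'$ satisfies
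$$\tan\varphi=\frac{|\operatorname{Im}z|(t'-t)}{tt'+|\operatorname{Im}z|^2}\le\frac{t'-t}{2\sqrt{tt'}},$$
so $\cos\varphi\ge2\sqrt{tt'}/(t+t')$. With $v=\sqrt{t'/t}$, the integrand in (C1) is therefore positive whenever
$$\rho\le\frac{2\sqrt{tt'}(t+t')}{(\sqrt{t'}-\sqrt t)^2}=\frac{tv^4}{(v^2-1)^2}\cdot\frac{2(1+v^2)(1+v)^2}{v^3}.$$
Since $t\ge a$ and $v^2\le b/a$, the first factor is at least $ab^2/(b-a)^2$. The second is at least $2(v+2+2/v)>9$.

*Upper bound in (6).* Let $b'=\min\{b,5a\}$ and $z=\mathrm i\sqrt{ab'}$. Let $q$ charge $a$ and $b'$ in proportion to $|z+a|$ and $|z+b'|$. Then
$$\langle|c|\rangle\ge\frac{\sqrt2}{a+b'},\qquad|\langle c\rangle|=\langle|c|\rangle\cos\frac\varphi2,\qquad\sin\varphi=\frac{b'-a}{b'+a}.$$
Using $\Delta\le\rho^{-1}+|\langle c\rangle|-\langle|c|\rangle$ and $1-\cos(\varphi/2)\ge\frac18\sin^2\varphi$, we find
$$\rho_c\le\frac{4\sqrt2\,(a+b')^3}{(b'-a)^2}.$$
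This is at most $49ab^2/(b-a)^2$ if $b\le5a$, and at most $77a$ otherwise.

*Condition (7).* The first inequality implies stability. It also gives $t:=\mu^{-1}-s>\rho$ for all $s\in[a,b]$. The condition $|w|\ge1$ reads $|c^{-1}+t|\ge t+s$. It yields $|c|\le1/a$ and, after squaring, $\operatorname{Re}c>a|c|^2-1/(2\rho)$. Moreover,
$$|cc'|-\operatorname{Re}c\overline{c'}\le\tfrac12|c-c'|^2=\tfrac12(s-s')^2|cc'|^2\le\frac{(b-a)^2}{4a^2}\left(|c|^2+|c'|^2\right).$$
By the second inequality in (7), the integrand in (C1) is positive. ∎

## Appendix D Proof of Theorem 4(1)

The case $\beta=0$ follows from Theorem 3(1) with $g(s)=1/s$ and $\mu=2/(\kappa+1)$. Let $\beta>0$, and put $p=1/\beta\ge2$ and $\nu=\nu(\beta)$. Take $g(s)=1/s$, so that $\mathcal I=[1,\kappa]$ and
$$\Gamma M=I+XY,\qquad X=S^{-1}A^{\mathrm T},\qquad Y=RA.$$
Let $\Omega=\{te^{\mathrm i\omega}:0\le t\le\kappa,\ |\omega|\le\omega_\beta\}$.

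**Step 1: a resolvent bound.** Give bus vectors the norm $\|y\|_{p,R}=(\sum_i|y_i|^p/R_i)^{1/p}$. Hölder's inequality and Assumption 1 yield
$$\|Xy\|_p^p\le a^{-p}2^{p-1}\rho\,\|y\|_{p,R}^p,\qquad\|Yx\|_{p,R}^p\le2\rho^{p-1}\|x\|_p^p.$$
In these norms, $\|X\|\|Y\|\le2\rho/a<\kappa$.

For a complex number $v$, put $v^\sharp=\bar v|v|^{p-2}$. We recall the sector inequality of [11]. For $v_t=v+th$, differentiation gives
$$h\,\frac{\mathrm d}{\mathrm dt}v_t^\sharp=|v_t|^{p-2}|h|^2\left(\frac p2+\frac{p-2}2e^{\mathrm i\vartheta}\right)$$
with a real $\vartheta=\vartheta(t)$. This lies in the convex sector $|\arg\zeta|\le\arcsin(1-2/p)=\omega_\beta$. By integration, so does $(v'-v)(v'^\sharp-v^\sharp)$ for all $v,v'$. Hence, if $\|y\|_{p,R}=1$,
$$\sum_i\frac{y_i^\sharp(YXy)_i}{R_i}=\sum_{f=\{i,j\}}\frac{(y_i-y_j)(y_i^\sharp-y_j^\sharp)}{S_f}\in\Omega.$$
Hölder's inequality now gives $\|(YX-\zeta)y\|_{p,R}\ge\operatorname{dist}(\zeta,\Omega)$. Using
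$$(XY-\zeta)^{-1}=\zeta^{-1}\left[X(YX-\zeta)^{-1}Y-I\right],$$
we obtain, for every network,
$$\|(XY-\zeta)^{-1}\|_p\le\frac1\delta\left(1+\frac\kappa\delta\right)\quad\text{if }\operatorname{dist}(\zeta,\Omega)\ge\delta. \tag{D1}$$

**Step 2: the algorithm.** Let
$$\chi(w)=-\chi_*w+\chi_0+\chi_1w^{-1}+\cdots,\qquad\chi_*>0,$$
map $\{|w|>1\}$ conformally onto $\mathbb C\setminus\Omega$. By symmetry its coefficients are real, and $\chi(w_0)=-1$ for a real $w_0>1$.

The number $\ln w_0$ is the Green function of $\mathbb C\setminus(\Omega/\kappa)$, with pole at infinity, evaluated at $-1/\kappa$. This Green function depends only on $\beta$. In the variable $(-\zeta)^\nu$, it is positive and harmonic in a right half-disc and vanishes on the diameter. Hopf's lemma gives $\ln w_0\ge2\kappa^{-\nu}/K_\beta$ for a suitable $K_\beta$.

On $\{|w|\ge\sqrt{w_0}\}$, the function $\chi$ stays at a positive distance from $\Omega$, and the tails of its Laurent series tend to zero uniformly. Truncate the series at a large order $N$, and adjust the constant term so that the resulting function $\tilde\chi$ satisfies $\tilde\chi(w_0)=-1$. For large $N$, we have $\operatorname{dist}(\tilde\chi(w),\Omega)\ge\delta>0$ on this set. Define
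$$\Psi=\frac1{\chi_*w_0},\qquad\Phi(w)=-\Psi\,\big(1+\tilde\chi(w_0w)\big).$$
The leading term of $\Phi$ is $w$, and $\Phi(1)=0$. So these functions define an algorithm (1).

Put $\zeta(w)=\tilde\chi(w_0w)$. Then $\Phi+\lambda\Psi=\Psi\,(\lambda-1-\zeta(w))$, which is nonzero for $\lambda\in\mathcal I$ and $|w|\ge w_0^{-1/2}$. Therefore $\theta<w_0^{-1/2}$ and $\tau\le2/\ln w_0\le K_\beta\kappa^\nu$.

Finally, $F(w)=(XY-\zeta(w))^{-1}(I+XY)$. By (D1) and Cauchy's estimate, $\|F_j\|_p\le Kw_0^{-j/2}$. Thus
$$G\le\sum_j\|F_j\|_\infty\le m^{1/p}\sum_j\|F_j\|_p\le Km^\beta.\qquad∎$$

## Appendix E Proof of Theorem 4(2)

For $\xi\in\mathbb C$, define
$$U(\xi)=\ln r\big(g(a)(a+2\rho\xi)\big),\qquad\xi_0=\frac a{2\rho}=\frac1{\kappa-1}.$$
The definition of $\tau$ and the identity $\Phi(1)=0$ give
$$U\le-1/\tau\ \text{ on }[0,1],\qquad U(-\xi_0)\ge0. \tag{E1}$$
All network spectra are real. The next lemma shows that a small overload exponent nevertheless forces stability at complex values of $\xi$.

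**Lemma E1.** For each $\omega_*\in(0,\pi/2)$ there is a constant $K_0$, depending only on $\omega_*$, with the following property. Let $\omega_*\le\omega<\pi/2$, let $J\ge K_0$ be an integer, and let $0<t\le\cos\omega/(48J^2)$. If $U(te^{\mathrm i\omega})\ge0$, then
$$\beta^*\ge\frac{1-\sin\omega}2-\frac{K_0}J.$$

*Proof.* Let $\xi=te^{\mathrm i\omega}$. By hypothesis, $\Phi(w)+g(a)(a+2\rho\xi)\Psi(w)=0$ for some $|w|\ge1$. Stability gives $\Phi(w)+ag(a)\Psi(w)\ne0$. Hence $c_a(w)=-1/(2\rho\xi)$.

**Step 1: the tree.** Generation $0$ is a chain of $J$ buses with positions $j=0,\dots,J-1$. The last bus of every chain is joined to the first buses of two chains of the next generation. All resistances equal $a$. A bus in position $j$ has the weight
$$R_i=\frac{2\rho t}{\eta_j},\qquad\eta_j=\frac{\cos\omega}{2(2J-j)^2}.$$
Then $R_i\le\rho/3$, all degrees are at most three, and any two weights differ by a factor of at most $4$. At a bus in position $j$, the equation $(Hy)_i=0$ reads
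$$(AA^{\mathrm T}y)_i=e^{\mathrm i\omega}\eta_jy_i. \tag{E2}$$

**Step 2: a solution on the infinite tree.** Let $y$ depend only on the distance from the root. In a given chain, let $y_j$ be its value in position $j$, and put $v_j=J(y_{j-1}-y_j)$. The indices $-1$ and $J$ refer to the adjacent generations, and $v_0$ is a free parameter at the root. Equation (E2) becomes
$$v_{j+1}=\frac{v_j+Je^{\mathrm i\omega}\eta_jy_j}{n_j},\qquad y_{j+1}=y_j-\frac{v_{j+1}}J,$$
where $n_j=1$ for $j<J-1$ and $n_{J-1}=2$. Apart from the last halving, this is a first-order difference scheme with step $1/J$ for
$$\dot y=-v,\qquad\dot v=\frac{e^{\mathrm i\omega}\cos\omega}{2(2-s)^2}\,y,\qquad0\le s\le1.$$
Let $E$ be the transition matrix of this system from $s=0$ to $s=1$. The matrix that maps $(y_0,v_0)$ to $(y_J,v_J)$ is then $\mathrm{diag}\{1,\frac12\}E+O(1/J)$, uniformly in $\omega$.

Let $\sigma=\frac12(1-\mathrm ie^{\mathrm i\omega})$, so that
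$$\sigma(1-\sigma)=\tfrac12e^{\mathrm i\omega}\cos\omega,\qquad\operatorname{Re}\sigma=\tfrac12(1+\sin\omega).$$
The system has the solution $y=(2-s)^\sigma$, $v=\sigma(2-s)^{\sigma-1}$. Thus $\mathrm{diag}\{1,\frac12\}E$ maps $(2^\sigma,\sigma2^{\sigma-1})$ to $(1,\sigma/2)$, and has the eigenvalue $2^{-\sigma}$. Its determinant is $1/2$, so its other eigenvalue is $2^{\sigma-1}$.

The moduli of these two eigenvalues are uniformly separated for $\omega\ge\omega_*$. For a suitable $K_0$ and all $J\ge K_0$, the discrete matrix therefore has an eigenvalue $\Lambda$ with
$$|\Lambda|=2^{-\sigma'},\qquad\tfrac12<\sigma'\le\operatorname{Re}\sigma+K_0/J.$$
Starting from its eigenvector, we obtain a solution $y$ of (E2) away from the root. Its values in generation $n$ are $\Lambda^n$ times those in generation $0$. The latter are not all zero, since $y_0=y_1=0$ would force $v_0=0$. Hence the $\ell^1$ norm of $y$ over generation $n$ is $K_1 2^{n(1-\sigma')}$ with $K_1>0$.

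**Step 3: truncation.** Keep the generations $0,\dots,h-1$, so that $m\le J2^h$. Constants may now depend on $J$ and $\omega$, but not on $h$. On this finite tree, $Hy=e'+e''$. Here $e'$ is supported at the root and does not depend on $h$, while $e''$ is supported on the leaves and satisfies $\|e''\|_2\le K2^{h(1/2-\sigma')}$.

The matrix $H$ is similar, through $R^{1/2}$, to $I-e^{-\mathrm i\omega}L$ with $L$ real and symmetric. Therefore $\|H^{-1}\|_2\le2/\sin\omega$. By the Cauchy–Schwarz inequality, the $\ell^1$ norm of $H^{-1}e''$ over generation $n$ is at most
$$K2^{n/2}2^{h(1/2-\sigma')}=K2^{n(1-\sigma')}\,2^{-(h-n)(\sigma'-1/2)}.$$
Choose $h-n$ to be a constant so large that this is at most half the corresponding norm of $y$. Since $H^{-1}e'=y-H^{-1}e''$, we get $\|H^{-1}\|_1\ge m^{1-\sigma'}/K$.

Finally, $H^{\mathrm T}=R^{-1}HR$ gives $\|H^{-1}\|_\infty\ge\frac14\|H^{-1}\|_1$. By (4), $\beta^*\ge1-\sigma'$. ∎

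*Proof of Theorem 4(2).* Put $\nu=\nu(\beta)$. From here on, the constants $K$, $t_0$ and $\delta_0$ depend only on $\beta$.

By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic [15, Section 6.4]. Applying it to the companion matrix, which is affine in $\xi$, shows that $U$ is subharmonic. Also, $U(\xi)-\ln|\xi|$ is bounded above near infinity. By (E1) and the maximum principle, $U$ is at most the Green function of $\mathbb C\setminus[0,1]$. In particular,
$$U(\xi)\le K|\xi|^{1/2}\quad\text{for }|\xi|\le1. \tag{E3}$$
We claim that, for some $t_0\in(0,1]$,
$$U(\xi)\le K|\xi|^\nu\quad\text{for }|\xi|\le t_0. \tag{E4}$$

For $\beta=1/2$, this is (E3). For $\beta<1/2$, apply Lemma E1 with
$$\omega_*=\omega_\beta/2,\qquad\omega=\omega_\beta-\delta,\qquad J=\lceil\delta^{-3}\rceil,\qquad t=\delta^8.$$
These parameters are admissible for small $\delta>0$, because $\cos\omega\ge\sin\delta$. Moreover, for small $\delta$,
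$$\frac{1-\sin\omega}2-\frac{K_0}J\ge\beta+\frac{1-\cos\delta}2-K_0\delta^3>\beta.$$
Since $\beta^*\le\beta$ and $U(\bar\xi)=U(\xi)$, it follows that $U<0$ on the two curves
$$\xi=t\exp\big(\pm\mathrm i(\omega_\beta-t^{1/8})\big),\qquad0\le t\le t_0,$$
if $t_0$ is small. These curves divide the disc $\{|\xi|<t_0\}$ into a region $D_+$ containing $(0,t_0)$ and a region $D_-$ containing $(-t_0,0)$.

On $\overline{D_+}\setminus\{0\}$, the harmonic function $\operatorname{Re}\xi$ is positive. We have $U<0$ on the curves, and (E3) bounds $U$ on the circular arc. The maximum principle gives $U\le K\operatorname{Re}\xi\le K|\xi|^\nu$ in $D_+$.

On $\overline{D_-}$, write $-\xi=te^{\mathrm i\varphi}$. Then $|\varphi|\le\varphi_0+t^{1/8}$, where $\varphi_0=\pi-\omega_\beta=\pi/(2\nu)$. Consider the harmonic function
$$V(\xi)=\operatorname{Re}\left[(-\xi)^\nu-7(-\xi)^{\nu+1/8}\right]=t^\nu\left[\cos\nu\varphi-7t^{1/8}\cos\big((\nu+\tfrac18)\varphi\big)\right].$$
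At $\varphi=\varphi_0$, the last cosine equals $-\sin(\varphi_0/8)<-1/6$. Hence it is at most $-1/6$ whenever $\big||\varphi|-\varphi_0\big|\le\delta_0$, for some small $\delta_0>0$. Decrease $t_0$ so that $7t_0^{1/8}<\sin\nu\delta_0$. There are two ranges of $\varphi$ in $\overline{D_-}$:

- If $\varphi_0-\delta_0\le|\varphi|\le\varphi_0+t^{1/8}$, then $\cos\nu\varphi\ge-t^{1/8}$, and the bracket is at least $t^{1/8}/6$.
- If $|\varphi|\le\varphi_0-\delta_0$, the bracket is at least $\sin\nu\delta_0-7t^{1/8}>0$.

Thus $V>0$ on $\overline{D_-}\setminus\{0\}$. As before, the maximum principle gives $U\le KV\le K|\xi|^\nu$ in $D_-$. This proves (E4).

Now let $\kappa$ be so large that $2\xi_0\le t_0$. Consider the disc $\{|\xi|<2\xi_0\}$ slit along $[0,2\xi_0)$. By scaling, the harmonic measure of the slit seen from $-\xi_0$ is an absolute constant $h_0>0$. Comparing $U$ with the harmonic extension of its boundary bounds (E1) and (E4), we obtain
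$$0\le U(-\xi_0)\le-\frac{h_0}\tau+K(2\xi_0)^\nu.$$
Since $\xi_0=1/(\kappa-1)$, this gives $\tau\ge\kappa^\nu/K_\beta$. ∎
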